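# Deadlines Create Margins: The Minimax Regret of Multi-User Cascading Bandits with Heterogeneous Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of the multi-user contextual cascading bandit of Park and Jia, and of its extension to several clicks per session. In each of $T$ episodes, $N$ users are served in parallel, and a session ends after $H$ displays or $C$ clicks. For every fixed menu of at least two arms with distinct per-click rewards, the minimax regret is
$$\widetilde\Theta\Big(N+(NT)^{C/(2C+1)}+\sqrt{NT/H}\Big),$$
uniformly in $N$, $T$ and $H$. If two rewards coincide, it is $\widetilde\Theta(N+\sqrt{NT})$. Heterogeneous rewards therefore make the worst case easier: long sessions have regret exponents $1/3,2/5,3/7,\dots$ in place of $1/2$. The contexts may be adversarial, and no gap, margin or coverage condition is placed on the click probabilities. The proof shows that the dynamic program of a session always satisfies a margin condition with exponent $1/C$. The result also gives the minimax regret of pricing a finite inventory from a finite price set over repeated seasons.

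## 1. Introduction

A platform that displays ads one after another must learn click rates while earning from them. Park and Jia (2025) proposed the multi-user contextual cascading bandit (MCCB) for this task. Users arrive in batches, an ad may be repeated within a session, and the revenue from a click depends on the ad. They state a regret bound $\widetilde O(\sqrt{THN})$ for an optimistic planner and a bound $\widetilde O(\sqrt{T+HN})$ for a variant that explores selectively. Both bounds assume Gaussian contexts and a margin condition, and their constants depend on the instance.

The second bound raises a basic question. Can the structure of a session, with no such assumptions, push regret below the usual $\sqrt{NT}$ for $NT$ users? We show that it can, through the interaction of three features.

1. **A click budget.** A click uses up an opportunity, so an ad is worth its click probability times its reward net of an opportunity cost.
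2. **A deadline.** The opportunity cost changes as the remaining slots run out.
3. **Distinct rewards.** Two ads with different rewards are nearly tied only for a narrow range of opportunity costs.

Square-root lower bounds rest on two actions that are nearly tied in most decisions. Here the deadline moves the opportunity cost past any near tie, whatever the click probabilities are. The speed of this movement determines the regret.

### 1.1 Contributions

We allow $C\ge1$ clicks per session. MCCB is the case $C=1$.

- **Minimax regret.** We prove the two rates in the abstract (Theorems 1 and 2). One algorithm, Optimistic Backward Planning (OBP), attains both.
- **A margin condition that always holds.** Outside a bounded number of states, the states where two arms are within relative distance $\gamma$ of optimal carry total value $O(\gamma^{1/C})$ (Proposition 3).
- **Sharp dependence on the number of arms.** With one click, no contexts, $N=1$ and $K$ evenly spaced rewards, the minimax regret is $\widetilde\Theta(\min\{\sqrt{KT},\,K^{4/3}T^{1/3}+K\sqrt{T/H}\})$ (Theorem 3).
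- **The scope of the rate $\sqrt{T+HN}$.** With distinct rewards, this rate holds uniformly over instances when $H\ge N$. When $H\ll N$, no algorithm attains it uniformly (Corollary 2).

## 2. Related Work

**Cascading bandits** were introduced by Kveton et al. (2015). Vial et al. (2022) found their minimax regret for unit rewards. They also showed that the hard instances have small click probabilities, as ours do. Choi et al. (2023) removed the cascade length from contextual regret bounds. Choi et al. (2025) proved the bound $\widetilde O(\min\{H\bar p^{H-1},1\}d\sqrt T)$, where $\bar p<1$ is a constant of the click model. That decrease in $H$ depends on $\bar p$, and the exponent of $T$ remains $1/2$. Worst-case bounds for horizon-free reinforcement learning also have exponent $1/2$ (Zhou et al. 2026). An additive cost for parallel users appears in Chan et al. (2021).

**Pricing over repeated seasons** is the case $N=1$ without contexts, with prices as rewards and inventory $C$. Avramidis and den Boer (2021) study this finite-price model and obtain regret of order $(T^2\log T)^{1/3}$. For a parametric demand curve over an interval of prices, den Boer and Zwart (2015) obtain $O(\log^2T)$, because price changes within a season identify the curve. In our model, displaying one arm reveals nothing about another.

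**Fast rates from margins** go back to Mammen and Tsybakov (1999). They have been developed for bandits and control by, among others, Farahmand (2011), Foster et al. (2021) and Wang et al. (2026). Blanchet et al. (2026) obtain fast rates for diffusions, uniformly in the time step, under curvature and stability conditions. These results restrict the unknown instance. Our margin condition holds for every instance.

The closest works are Park and Jia (2025), Choi et al. (2025) and Avramidis and den Boer (2021). We use none of their theorems. Standard techniques are credited where they appear, and the versions we need are proved.

## 3. Problem Setting

### 3.1 Problem Formulation

There are $K\ge2$ arms with known rewards $0<e_1\le\dots\le e_K\le1$. Let $g=\min_k(e_{k+1}-e_k)$. Action $0$ skips a slot, and we set $p_0=e_0=0$.

At the start of episode $t$, the learner sees contexts $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$. Each user is then shown arms one at a time, with repetition allowed. A display of arm $k$ is clicked independently with probability
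$$p_k(x)=\sigma(\alpha_k+x^\top\theta_k),\qquad \sigma(u)=1/(1+\exp(-u)),$$
and a click pays $e_k$. The session ends after $H$ slots or $C$ clicks. An action may depend on earlier episodes, the current contexts, and that user's own session so far. We write $n=NT$.

The model of Park and Jia has $C=1$ and $\theta_1=\dots=\theta_K$. For $d=0$, the click probabilities form an arbitrary vector in $(0,1)^K$.

### 3.2 MDP Representation

Fix a vector $p\in[0,1]^K$. The state $(h,c)$ records the numbers of slots and clicks **remaining**. Let $V_h(c)$ be the optimal value, with $V_0(c)=V_h(0)=0$. Define
$$D_h(c)=V_h(c)-V_h(c-1),\qquad \Phi(v)=\max_{0\le k\le K}p_k(e_k-v),\qquad \psi_h(c)=\Phi(D_{h-1}(c)).$$
We set $D_h(0)=1$, so that $\psi_h(0)=0$. The function $\Phi$ is convex, nonincreasing and $1$-Lipschitz. For $h,c\ge1$, Bellman's equation gives
$$V_h(c)-V_{h-1}(c)=\psi_h(c),\qquad D_h(c)-D_{h-1}(c)=\psi_h(c)-\psi_h(c-1).\tag{1}$$
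Thus $D$ is the opportunity cost of a click and $\psi$ is the value of a slot. The *gap* of action $k$ at $(h,c)$ is $\psi_h(c)-p_k(e_k-D_{h-1}(c))\ge0$. An action is *optimal* if its gap is zero.

### 3.3 Performance Metric

Regret is the expected difference between the sum of the optimal values $V_H(C)$ of the $n$ users and the reward collected. By telescoping, it equals the expected sum of the gaps of all actions taken.

Let $\mathfrak R$ be the minimax regret over the instances allowed in Section 5.1. When all $\theta_k=0$, the regret of a fixed learner is continuous in $p$. Lower bounds may therefore use any $p\in[0,1]^K$.

## 4. Algorithm: OBP

OBP raises the click probabilities to their upper confidence bounds and then plans exactly.

> **Algorithm 1: Optimistic Backward Planning.** For $t=1,\dots,T$:
>
> 1. Form the confidence sets $\mathcal C_{t,k}$ in (4).
> 2. For each user $i$, set $\tilde p_k=\sup_{f\in\mathcal C_{t,k}}f(x_{t,i})$ for every arm $k$.
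> 3. Solve (1) for $\tilde p$, and serve user $i$ with a deterministic policy that is optimal for $\tilde p$ at every state.

### 4.1 Structure of Backward Planning

The following propositions hold for every $p\in[0,1]^K$. Part (a) of the first is classical in revenue management (see Gallego and van Ryzin 1994).

**Proposition 1 (Monotonicity and variance).**

(a) $0\le D_{h-1}(c)\le D_h(c)\le D_{h-1}(c-1)\le1$. Hence $\psi_h(c)$ is nonincreasing in $h$ and nondecreasing in $c$, and $h\psi_h(c)\le V_h(c)\le c$.

(b) If $k$ is optimal at $(h,c)$, then $\psi_{h+1}(c)\ge p_k\psi_h(c-1)+(1-p_k)\psi_h(c)$.

(c) The reward of an optimal policy started at $(h,c)$ has variance at most $h\psi_{h+1}(c)$.

(d) $V_h(c)$ is nondecreasing in $p$.

The value of a slot must fall at a definite rate as $h$ grows. Moreover, an arm with $p_k\gg1/h$ is optimal only when slots are almost worthless.

**Proposition 2 (Decay of the slot value).** For $a\ge1$ and $m\ge c\ge1$,
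$$\psi_a(c)-\psi_{a+m}(c)\ \ge\ \frac{\psi_a(c)}2\Big(1-\exp\Big(-\frac{m\psi_a(c)}{4c}\Big)\Big)^c.\tag{2}$$
If $k$ is optimal at $(h,c)$, then
$$h\psi_h(c)\le80c\,\exp\big(-hp_k/(20c)\big).\tag{3}$$

Call $(h,c)$ *$\gamma$-tied* if $\psi_h(c)>0$ and two different arms $k$ satisfy $p_k(e_k-D_{h-1}(c))\ge(1-\gamma)\psi_h(c)$.

**Proposition 3 (The deadline creates a margin).** Let $g>0$ and $0<\gamma\le1/2$. After at most $KC^2$ exceptional states are removed, the $\gamma$-tied states in $[H]\times[C]$ satisfy
$$\sum\psi_h(c)\le16KC^2\,(14\gamma/g)^{1/C}.$$

The proofs are in Appendix A.

### 4.2 Upper Confidence Bounds and Confidence Set

Let $\mathcal F$ consist of the functions $x\mapsto\sigma(\alpha+x^\top\theta)$ on the unit ball, with $\alpha\in\mathbb R$ and $\|\theta\|_2\le B$. Let $\mathcal N\subset\mathcal F$ be a cover in the supremum norm of radius $\zeta=1/(8n^2H^2)$. Truncating $\alpha$ at $\pm(B+\ln(2/\zeta))$ and taking nets of the parameters gives $\ln|\mathcal N|=O((d+1)\ln(2(B+1)nH))$.

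Let $\mathcal L_{t,k}(f)$ be the log-likelihood of all displays of arm $k$ before episode $t$. Define
$$\mathcal C_{t,k}=\Big\{f\in\mathcal F:\ \mathcal L_{t,k}(f)\ge\sup_{\mathcal F}\mathcal L_{t,k}-\beta\Big\},\qquad\beta=1+\ln(2Kn|\mathcal N|).\tag{4}$$
This set is convex in $(\alpha,\theta)$, so each $\tilde p_k$ is given by a convex program. Planning takes $O(KHC)$ operations per user.

## 5. Regret Analysis of OBP

### 5.1 Assumptions

**(A1) Bounded contexts.** $\|x_{t,i}\|_2\le1$. The contexts are otherwise arbitrary and may depend on earlier episodes.

**(A2) Bounded slopes.** $\|\theta_k\|_2\le B$ for a known $B$. We take $B=0$ when $d=0$.

The intercepts $\alpha_k$ are unrestricted. This matters because the hard instances have click probabilities of order $1/H$.

### 5.2 Regret Bound of OBP

The notation $\widetilde O$ hides absolute constants and powers of $\ln(2(B+1)CKnH)$. In (5) it also hides powers of $\ln(2/g)$.

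**Theorem 1 (Regret of OBP).** Assume (A1) and (A2), and let $\rho=(d+1)^2\exp(2B)$. If $g>0$, the regret of OBP is
$$\widetilde O\left(C^4K\left[(d+1)N+\rho+\Big(\frac{\rho^{C+1}n^C}{g}\Big)^{\frac1{2C+1}}+\sqrt{\frac{\rho n}{H}}\right]\right).\tag{5}$$
For all rewards, including the case $g=0$, it is
$$\widetilde O\Big(CK\big[(d+1)N+\rho\big]+\sqrt{CK\rho n}\Big).\tag{6}$$

### 5.3 Proof Outline

Consider one user with true probabilities $p$, served by a deterministic Markov policy $\pi$ that is optimal for $\tilde p$ at every state. Write
$$\eta(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)},\qquad\eta_k=\eta(p_k,\tilde p_k)$$
for the squared Hellinger distance. The *information* collected from state $(h,c)$ is
$$I(h,c)=\mathbb E\min\Big\{1,\ \sum\eta_k\Big\}.$$
The sum runs over the remaining displays, and the expectation is under $p$ and $\pi$. Let $I=I(H,C)$, and let $r$ be the regret of the session.

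**Lemma 1 (Regret of one session).** Suppose $\tilde p\ge p$ coordinatewise.

(i) For $0<\epsilon\le1/C$, we have $r\le C\epsilon+48I/\epsilon$.

(ii) If $g>0$, then for $0<\epsilon\le1$,
$$r\le A_\epsilon\Big[\frac I\epsilon+K\epsilon\Big(\frac\epsilon g\Big)^{1/C}+\frac{K\epsilon}H\Big],\qquad A_\epsilon=O\big(C^4\ln^2(2C/\epsilon)\big).$$

Part (i) leads to square-root regret. Part (ii) improves it because a relative error of size $\epsilon$ changes the action only at nearly tied states, which Proposition 3 controls. Larger errors are charged to information. This resembles the clipping argument of Simchowitz and Jamieson (2019). The main difficulty is that errors in the opportunity cost must also be small relative to $\psi_h(c)$. Proposition 1(c) and inequality (3) provide this.

**Lemma 2 (Cumulative information).** Let $J_t$ be the sum of $I$ over the users of episode $t$. Put $\Gamma=5\beta\exp(2B)$ and $\Lambda=K(d+1)\ln(1+2nH)$. There are events $\mathcal G_t$, determined before episode $t$ and of probability at least $1-1/n$, on which $\tilde p\ge p$ for all users of that episode. They satisfy
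$$\mathbb E\sum_{t=1}^T\mathbf 1_{\mathcal G_t}\min\{1,J_t/\Gamma\}\le3\Lambda.$$

Appendix B proves the lemmas, and Appendix C combines them.

## 6. Matching Lower Bounds

### 6.1 Minimax Regret

**Theorem 2 (Lower bound).** Fix the rewards and $C$. There is $\kappa>0$ such that, for all $N,T,H,d,B$,
$$\mathfrak R\ge\kappa\Big(N+n^{C/(2C+1)}+\sqrt{n/H}\Big)\ \text{ if }g>0,\qquad \mathfrak R\ge\kappa\big(N+\sqrt n\big)\ \text{ if }g=0.$$

Theorems 1 and 2 together give the main result.

**Corollary 1 (Minimax regret).** Fix the rewards, $C$, $d$ and $B$. Uniformly in $N$, $T$ and $H$,
$$\mathfrak R=\begin{cases}\widetilde\Theta\big(N+(NT)^{C/(2C+1)}+\sqrt{NT/H}\big)&\text{if the rewards are distinct},\\[2pt] \widetilde\Theta\big(N+\sqrt{NT}\big)&\text{otherwise}.\end{cases}$$

With distinct rewards, and apart from the term $N$, regret falls as $H^{-1/2}$ until $H$ reaches $n^{1/(2C+1)}$. It then stays at $n^{C/(2C+1)}$. The hard instances ignore contexts, and their click probabilities are nonincreasing in the reward. The rate therefore also holds for pricing with monotone demand.

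**Corollary 2 (The rate $\sqrt{T+HN}$).** Let $C=1$, and fix distinct rewards, $d$ and $B$. If $H\ge N$, OBP has regret $\widetilde O(\sqrt{T+HN})$. If $T\ge HN$, every learner has worst-case regret $\Omega(\sqrt{N/H}\cdot\sqrt{T+HN})$.

*Proof.* If $H\ge N$, then $N\le\sqrt{HN}$ and $\sqrt{NT/H}\le\sqrt T$. Also $(NT)^{1/3}\le N+\sqrt T$. If $T\ge HN$, then $NT/H\ge(N/2H)(T+HN)$. ∎

**Theorem 3 (Dependence on the number of arms).** Let $C=N=1$, $d=0$ and $e_k=k/K$. Uniformly in $K\ge2$, $H\ge1$ and $T\ge K$,
$$\mathfrak R=\widetilde\Theta\Big(\min\Big\{\sqrt{KT},\ K^{4/3}T^{1/3}+K\sqrt{T/H}\Big\}\Big).$$

### 6.2 Proof Outline

Take two arms whose revenues per slot are of order $1/H$ and differ by a relative amount $\epsilon$. With $h$ slots and $C$ clicks left, the opportunity cost is at most $(h/H)^C$. The sign of the difference therefore decides the best arm in roughly the last $1+\epsilon^{1/C}H$ slots.

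Learning the sign costs order $1/\epsilon$, while not learning it costs order $n\epsilon(\epsilon^{1/C}+1/H)$. Balancing the two gives Theorem 2. Theorem 3 places many such ties along one session. The proofs are in Appendix D.

## 7. Conclusion

Distinct rewards and a deadline lower the worst-case cost of learning in cascading bandits, and the click budget fixes the exponent. Planning with optimistic click probabilities attains the optimal rate without a warm-up or an exploration schedule. By Theorem 3, the gain concerns small menus, such as ad categories or price points.

We have not determined the logarithmic factors, the best dependence on $d$ and $B$, or the best prefactor in $C$. The lower bound $N$ uses the fact that feedback is pooled only between episodes. The other lower bounds do not.

## Appendix A. Proof of Propositions

Throughout the appendices, $c_h$ is the number of clicks remaining when $h$ slots remain. Once it reaches zero, it stays there.

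### Proof of Proposition 1

(a) Suppose $D_{h-1}(c)$ is nonincreasing in $c\ge0$, which is true for $h=1$. Since $\Phi$ is nonincreasing and $1$-Lipschitz, (1) gives
$$0\le D_h(c)-D_{h-1}(c)\le D_{h-1}(c-1)-D_{h-1}(c).$$
Thus $D_h(c+1)\le D_{h-1}(c)\le D_h(c)\le1$, which continues the induction. The remaining claims follow from $V_h(c)=\sum_{i\le h}\psi_i(c)$.

(b) Using arm $k$ at $(h+1,c)$ gives $V_{h+1}(c)\ge p_k(e_k+V_h(c-1))+(1-p_k)V_h(c)$. Subtract the corresponding equality for $V_h(c)$.

(c) The centered reward is a sum of martingale differences $(Y-p_k)(e_k-D_{i-1}(c_i))$, where $Y$ is the click indicator at state $(i,c_i)$. An optimal arm with $p_k>0$ has $0\le e_k-D_{i-1}(c_i)\le1$. The conditional variance is therefore at most $(1-p_k)\psi_i(c_i)$, which is at most $\psi_{i+1}(c_i)$ by (b). Also by (b), $\psi_{i+1}(c_i)$ is a supermartingale as $i$ decreases. Each of the $h$ terms thus has expectation at most $\psi_{h+1}(c)$.

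(d) The Bellman operator is monotone in the continuation values, and $\Phi(v)=\max_kp_k(e_k-v)_+$ is monotone in $p$. Induct on $h$. ∎

### Proof of Proposition 2

**A comparison bound.** Let $y\ge0$ and $q\in[0,1]$. Suppose that whenever $v\in[0,1]$ and $\Phi(v)>y$, every maximizer $j$ in $\Phi(v)$ has $p_j\ge q$. We claim that
$$(\psi_{a+m}(c)-y)_+\le(\psi_a(c)-y)_+\ \mathbb P(\mathrm{Bin}(m,q)<c).\tag{7}$$
Put $u_h(i)=(\psi_h(i)-y)_+$. If $u_{h+1}(i)>0$, let $j$ be a maximizer in $\Phi(D_h(i))$. By (1),
$$\psi_h(i)\ge p_j(e_j-D_{h-1}(i))=\psi_{h+1}(i)+p_j\big(\psi_h(i)-\psi_h(i-1)\big).$$
Since $p_j\ge q$, we obtain $u_{h+1}(i)\le(1-q)u_h(i)+qu_h(i-1)$. This also holds when $u_{h+1}(i)=0$. Iterating, with $u_h(0)=0$ and $u_a(i)\le u_a(c)$ for $i\le c$, proves (7).

**Proof of (2).** A maximizer at $v\ge0$ has $p_j\ge\Phi(v)$, so (7) applies with $y=q=\psi_a(c)/2$. Take $c$ disjoint groups of $\lfloor m/c\rfloor\ge m/(2c)$ trials, and require a success in each. This gives
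$$\mathbb P(\mathrm{Bin}(m,q)\ge c)\ge\big(1-\exp(-mq/(2c))\big)^c,$$
and (2) follows.

**Proof of (3).** If $h<3c$, the right side of (3) exceeds $c$ and there is nothing to prove. Otherwise put $m=\lfloor h/3\rfloor$, so that $m\ge c$ and $m\ge h/5$. Let $y=\psi_h(c)$.

By convexity of $\Phi$, (7) applies with this $y$ and $q=p_k$. Using $\psi_m(c)\le c/m$, and Markov's inequality for $2^{-\mathrm{Bin}(m,p_k)}$, we get
$$\psi_{2m}(c)-y\le\frac cm\,2^c\exp(-mp_k/2).$$
Let $s=my/(8c)\le1/8$. Since $\psi_{2m}(c)\ge\psi_{3m}(c)\ge y$, inequality (2) gives
$$\psi_{2m}(c)-y\ge\frac y2\big(1-\exp(-2s)\big)^c\ge\frac y2s^c.$$
Hence $s^{c+1}\le2^c\exp(-mp_k/2)$, and so $s\le2\exp(-hp_k/(20c))$. Finally, $hy\le40cs$. ∎

### Proof of Proposition 3

Fix $c$ and an arm $j$, and write $\ell_k(v)=p_k(e_k-v)$. Let $S$ be the set of $h\le H$ for which $(h,c)$ is $\gamma$-tied between $j$ and some arm $k>j$. These sets, at most $KC$ in number, cover all tied states.

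Suppose $S$ is nonempty, with least element $a$ and greatest element $a+m$. If $m<c$, declare its at most $C$ states exceptional. Assume now that $m\ge c$.

Let $k>j$ be tied with $j$ at $(a,c)$. Put $v=D_{a-1}(c)$ and $v'=D_{a+m-1}(c)$. Then $v\le v'<e_j<e_k$, and $s=\ell_j(v')/\ell_j(v)$ lies in $(0,1]$. By linearity,
$$\frac{\ell_k(v')}{\ell_k(v)}=1-(1-s)\frac{e_j-v}{e_k-v}\ge s+g(1-s).$$
On the other hand, $\ell_k(v')\le\ell_j(v')/(1-\gamma)$ and $\ell_k(v)\ge(1-\gamma)\ell_j(v)$. The same ratio is therefore at most $s(1-\gamma)^{-2}\le s+6\gamma$. It follows that $1-s\le6\gamma/g$, and
$$\psi_{a+m}(c)\ge s\,\ell_j(v)\ge s(1-\gamma)\psi_a(c)\ge(1-7\gamma/g)\psi_a(c).$$
Comparing with (2) gives
$$1-\exp\big(-m\psi_a(c)/(4c)\big)\le z,\qquad z=(14\gamma/g)^{1/c}.$$
If $z\le1/2$, then $m\psi_a(c)\le8cz$, so $\sum_{h\in S}\psi_h(c)\le(m+1)\psi_a(c)\le16cz$. In all cases this sum is at most $V_H(c)\le c$. It is thus at most $16c\min\{1,z\}\le16C(14\gamma/g)^{1/C}$. Sum over $j$ and $c$. ∎

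## Appendix B. Preparatory Lemmas

A tilde marks a quantity or expectation computed under $\tilde p$. The next lemma combines subadditivity of the Hellinger distance (Jayram 2009, Foster et al. 2024) with a variance-sensitive change of measure of the kind used by Wang et al. (2025).

**Lemma 3 (Change of measure).** Run $\pi$ from $(h,c)$. Let $\epsilon>0$, and let $X$ be a function of the trajectory with $|X|\le1/\epsilon$. Then
$$|\mathbb EX-\tilde{\mathbb E}X|\le\epsilon\,\tilde{\mathbb E}X^2+48I(h,c)/\epsilon.$$

*Proof.* Write $I'=I(h,c)$, and let $P,\tilde P$ be the laws of the trajectory. Let $Z_j$ be the square root of the likelihood ratio of $\tilde P$ to $P$ after $j$ steps. Let $\eta^{(j)}$ be the value of $\eta_k$ at step $j$, which is known after step $j-1$. Under $P$, the process $Z_j^2$ is a supermartingale, and the conditional mean of $Z_{j+1}$ is $Z_j(1-\eta^{(j+1)})$.

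Let $\nu$ be the first $j$ at which $Z_j\ge2$, or $\eta^{(1)}+\dots+\eta^{(j+1)}>1$, or the session is over. Then
$$1-\mathbb EZ_\nu=\mathbb E\sum_{j<\nu}Z_j\eta^{(j+1)}\le2I',\qquad\mathbb E(Z_\nu-1)^2\le2-2\mathbb EZ_\nu\le4I'.$$
Since $z\le2(z-1)^2$ for $z\ge2$, the event $Z_\nu\ge2$ contributes at most $8I'$ to $\mathbb EZ_\nu$. Stopping for the second reason with $Z_\nu<2$ contributes at most $2I'$. In the remaining case, $Z_\nu$ is the final value $Z_{\rm end}$. Therefore
$$\sum\big(\sqrt P-\sqrt{\tilde P}\big)^2=2(1-\mathbb EZ_{\rm end})\le24I'.$$
Put $w=\sqrt P-\sqrt{\tilde P}$, so that $P-\tilde P=w^2+2w\sqrt{\tilde P}$. Then $|X||P-\tilde P|\le2w^2/\epsilon+\epsilon X^2\tilde P$. Sum over trajectories. ∎

### Proof of Lemma 1

**Step 1: Value errors.** Let $U_h(c)$ be the value of $\pi$ under $p$, and suppose $\epsilon\le1/C$. Apply Lemma 3 to the total reward minus $\tilde V_h(c)$. With Proposition 1(c) and (d), this gives
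$$0\le\tilde V_h(c)-V_h(c)\le\tilde V_h(c)-U_h(c)\le\epsilon h\tilde\psi_{h+1}(c)+48I(h,c)/\epsilon.\tag{8}$$
Part (i) follows.

By Proposition 1(b), $\tilde{\mathbb E}\tilde\psi_{h+1}(c_h)\le\tilde\psi_{H+1}(C)\le C/H$. Apply Lemma 3 with parameter $1$ to $h\tilde\psi_{h+1}(c_h)/C\in[0,1]$. For $1\le h\le H$ we obtain
$$\mathbb E\,\tilde\psi_{h+1}(c_h)\le2C/H+48CI/h.\tag{9}$$
The Markov property also gives, for every stopping time $\tau$,
$$\mathbb E\,I(\tau,c_\tau)\le I.\tag{10}$$

For part (ii), put
$$L=20C\ln(80C/\epsilon^2),\qquad\gamma=(L+1)\epsilon.$$
We prove the bound with $A_\epsilon=O(C^2L^2)$. Note that $\epsilon^2\le\epsilon(\epsilon/g)^{1/C}$. If $\gamma>1/2$ or $K\epsilon^2>1$, then $r\le C\le4C(L+1)^2K\epsilon^2$ and we are done. So assume $\gamma\le1/2$ and $K\epsilon^2\le1$. In particular, $\epsilon\le1/C$.

By (3), the following holds for $p$, and likewise for $\tilde p$:
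$$k\text{ optimal at }(h,c)\text{ and }hp_k>L\quad\Longrightarrow\quad h\psi_h(c)\le\epsilon^2.\tag{11}$$

**Step 2: The end of the session.** Let $h_0=\min\{H,\lceil\epsilon H+2L\rceil\}$. Let $\tau$ be the largest $h\le H$ such that $h=h_0$, or $c_h=0$, or $h\tilde p_{\pi(h,c_h)}>L$. This is a stopping time, because $h$ decreases during the session. If $\Delta_h$ is the true gap of the action taken at $(h,c_h)$, then
$$r=\mathbb E\sum_{h>\tau}\Delta_h+\mathbb E\big[V_\tau(c_\tau)-U_\tau(c_\tau)\big].$$
By (11), $\tau\tilde\psi_{\tau+1}(c_\tau)\le\epsilon^2+h_0\tilde\psi_{h_0+1}(c_{h_0})$. So (8)–(10) bound the last expectation by
$$\epsilon^3+\epsilon\Big(\frac{2Ch_0}H+48CI\Big)+\frac{48I}\epsilon=O\Big(C\epsilon^2+\frac{CL\epsilon}H+\frac I\epsilon\Big).\tag{12}$$

**Step 3: One slot.** Fix $h>\tau$. Write $c=c_h$, $k=\pi(h,c)$, $D=D_{h-1}(c)$, $\tilde D=\tilde D_{h-1}(c)$ and $\tilde\psi=\tilde\psi_h(c)$. Here $h>h_0\ge\epsilon H+2L$, and so $p_k\le\tilde p_k\le L/h\le1/2$.

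Take an action that is optimal for $p$ at $(h,c)$. Let $j$ be that action if its click probability is at most $L/h$, and let $j=0$ otherwise. In both cases $p_j\le L/h$, and (11) gives $\psi_h(c)\le p_j(e_j-D)+\epsilon^2/h$.

If $j=k$, then $\Delta_h\le\epsilon^2/h$. Suppose $j\ne k$, and put $G=\tilde\psi-\tilde p_j(e_j-\tilde D)_+\ge0$. Since $p_j\le\tilde p_j$,
$$\Delta_h\le\frac{\epsilon^2}h-G+(\tilde p_k-p_k)(e_k-\tilde D)+(p_j-p_k)(\tilde D-D).$$

For the third term, note that
$$\tilde p_k-p_k\le2\sqrt{\tilde p_k}\big(\sqrt{\tilde p_k}-\sqrt{p_k}\big)\le\epsilon\tilde p_k+2\eta_k/\epsilon.$$
If $\tilde p_k>0$, then $0\le e_k-\tilde D\le1$. The third term is also at most $\tilde\psi$, so it is at most $\epsilon\tilde\psi+\min\{\tilde\psi,2\eta_k/\epsilon\}$.

For the fourth term, (8) and Proposition 1(a) give
$$\tilde D-D\le\epsilon h\tilde\psi+48I(h-1,c)/\epsilon,\qquad D-\tilde D\le\epsilon h\tilde\psi+48I(h-1,c-1)/\epsilon.$$
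If $\tilde D\ge D$, the fourth term is at most $p_j$ times the first bound. Otherwise it is at most $p_k$ times the second. Also, $I(h-1,c)\le2I(h,c)$ because $p_k\le1/2$.

The multiples of $\epsilon\tilde\psi$ in these estimates add up to at most $\gamma\tilde\psi$. If $G<\gamma\tilde\psi$, then $j$ and $k$ show that $(h,c)$ is $\gamma$-tied for $\tilde p$. In all cases, therefore,
$$\Delta_h\le\frac{\epsilon^2}h+\frac{96L}{\epsilon h}I(h,c)+\min\Big\{\tilde\psi,\frac{2\eta_k}\epsilon\Big\}+\frac{48}\epsilon p_kI(h-1,c-1)+\gamma\tilde\psi\,\mathbf 1\{(h,c)\text{ is }\gamma\text{-tied for }\tilde p\}.$$

**Step 4: Summation.** We sum these five terms over $h>\tau$ and take expectations.

- We have $\sum_{h_0<h\le H}1/h\le\ln(1/\epsilon)\le L$. By (10), the first two terms contribute $O(L\epsilon^2+L^2I/\epsilon)$.
- On every trajectory, $\sum_h\tilde\psi_h(c_h)\le\tilde V_H(C)\le C\le2/\epsilon$. The third term thus contributes at most $2I/\epsilon$.
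- The expected sum of $p_kI(h-1,c-1)$ is at most the expected sum of $I$ over the states entered just after a click. There are at most $C$ clicks, so by (10) the fourth term contributes at most $48CI/\epsilon$.
- For the fifth term, apply Proposition 3 to $\tilde p$. Each state is visited at most once, so the nonexceptional states contribute at most
$$16KC^2\gamma(14\gamma/g)^{1/C}=O\big(C^2L^2K\epsilon(\epsilon/g)^{1/C}\big).$$
- At an exceptional state visited with $h>\tau$, Proposition 1(b) gives $\tilde\psi_h(c)\le2\tilde\psi_{h+1}(c)$, and $h\ge C$. By (9) and $K\epsilon\le1/\epsilon$, these states contribute at most
$$2\gamma KC^2(2C/H+48I)=O\big(C^3LK\epsilon/H+C^2LI/\epsilon\big).$$

Adding (12) and using $C\le L$ proves (ii). ∎

### Proof of Lemma 2

The proof adapts the usual likelihood argument (see Liu et al. 2022) and the determinant potential of Abbasi-Yadkori et al. (2011).

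**Step 1: Confidence.** Order the displays by episode, then user, then slot. Write $f(y\mid x)$ for the Bernoulli mass function with mean $f(x)$. For $f'\in\mathcal N$, put
$$\bar f(y\mid x)=f'(y\mid x)+\zeta,\qquad b(x)=\sum_y\sqrt{\bar f(y\mid x)p_k(y\mid x)}.$$
Taken over the displays of arm $k$, the products
$$\prod\frac{\bar f(Y\mid x)}{(1+2\zeta)p_k(Y\mid x)}\qquad\text{and}\qquad\prod\frac1{b(x)}\sqrt{\frac{\bar f(Y\mid x)}{p_k(Y\mid x)}}$$
are nonnegative martingales with mean one. By Ville's inequality and a union bound, with probability at least $1-1/n$ none of them ever exceeds $\exp(\beta-1)$.

Every $f\in\mathcal F$ satisfies $f\le\bar f\le f+2\zeta$, as mass functions, for some $f'\in\mathcal N$. For that $f'$ we have $\ln b(x)\le-\eta(f(x),p_k(x))+1/(nH)$. There are at most $nH$ displays. On the event above, for all $t$, $k$ and $f$,
$$\mathcal L_{t,k}(f)-\mathcal L_{t,k}(p_k)\le\beta,\qquad\tfrac12\big(\mathcal L_{t,k}(f)-\mathcal L_{t,k}(p_k)\big)+\sum\eta(f(x),p_k(x))\le\beta,$$
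where the sum is over the displays of $k$ before episode $t$.

Let $\mathcal G_t$ be the event that, for every $k$, we have $p_k\in\mathcal C_{t,k}$ and this sum is at most $2\beta$ for all $f\in\mathcal C_{t,k}$. Then $\mathbb P(\mathcal G_t)\ge1-1/n$, and $\tilde p\ge p$ on $\mathcal G_t$.

**Step 2: Linearization.** Let $\varphi(u)=\arcsin\sqrt{\sigma(u)}$. Then $\varphi'(u)=1/(4\cosh(u/2))$, so $|(\ln\varphi')'|\le1/2$. Moreover,
$$\eta(\sigma(u),\sigma(u'))=1-\cos(\varphi(u)-\varphi(u')),$$
which lies between $\frac13$ and $\frac12$ times $(\varphi(u)-\varphi(u'))^2$.

Let $f\in\mathcal F$ have parameters $(\alpha,\theta)$. Put
$$w=\int_0^1\varphi'(\alpha_k+s(\alpha-\alpha_k))\,ds,\qquad u_f=w\cdot(\alpha-\alpha_k,\ \theta-\theta_k),\qquad z=(1,x).$$
Since $w|\alpha-\alpha_k|\le\pi/2$ and $w\le1/4$, we have $\|u_f\|_2^2\le3+B^2/4\le3\exp(B)$. Shifting the argument of $\varphi'$ by at most $B$ changes it by a factor of at most $\exp(B/2)$. Hence
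$$\tfrac13\exp(-B)(u_f^\top z)^2\le\eta(f(x),p_k(x))\le\tfrac12\exp(B)(u_f^\top z)^2.$$

Let $\Sigma_{t,k}$ be the identity matrix plus the sum of $zz^\top$ over the displays of $k$ before episode $t$. On $\mathcal G_t$, every $f\in\mathcal C_{t,k}$ has $u_f^\top\Sigma_{t,k}u_f\le9\beta\exp(B)$. Cauchy–Schwarz and continuity of $\eta$ then give, for every user of episode $t$,
$$\eta_k\le\Gamma\,z^\top\Sigma_{t,k}^{-1}z.\tag{13}$$

**Step 3: Potential.** Let $X_t$ be the sum of $z^\top\Sigma_{t,k}^{-1}z$ over all displays in episode $t$. For positive semidefinite $Q$ we have $\det(\mathrm{Id}+Q)\ge1+\operatorname{tr}Q$. Therefore
$$\sum_t\ln(1+X_t)\le\sum_k\ln\det\Sigma_{T+1,k}\le\Lambda.$$

Let $\xi_i$ be the realized value of $\min\{1,\sum\eta_k\}$ for user $i$ of episode $t$. Let $\mathbb E_t$ condition on the past and the current contexts. The $\xi_i$ are then independent, and their means sum to $J_t$. Since $\exp(-u)\le1-u/2$ on $[0,1]$,
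$$\mathbb E_t\exp\Big(-\sum_i\xi_i/\Gamma\Big)\le\exp\big(-J_t/(2\Gamma)\big).$$
On $\mathcal G_t$, (13) gives $\sum_i\xi_i/\Gamma\le X_t$. On that event,
$$\tfrac13\min\{1,J_t/\Gamma\}\le1-\exp\big(-J_t/(2\Gamma)\big)\le\mathbb E_t\big[1-\exp(-X_t)\big]\le\mathbb E_t\ln(1+X_t).$$
Sum over $t$ and take expectations. ∎

## Appendix C. Total Regret of OBP

*Proof of Theorem 1.* An episode has regret at most $CN$. Episodes on which $\mathcal G_t$ fails contribute at most $C$ in expectation. By Lemma 2, episodes on which $\mathcal G_t$ holds and $J_t>\Gamma$ contribute at most $3\Lambda CN$. Over the remaining episodes, the expected sum of $J_t$ is at most $3\Lambda\Gamma$.

Lemma 1(ii) now gives, for every $\epsilon\in(0,1]$,
$$\mathrm{Regret}\le C+3\Lambda CN+A_\epsilon\Big[\frac{3\Lambda\Gamma}\epsilon+nK\epsilon\Big(\frac\epsilon g\Big)^{1/C}+\frac{nK\epsilon}H\Big].$$
Here $\Lambda\Gamma=\widetilde O(K\rho)$. Choose
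$$\epsilon=\min\Big\{1,\ \big(\rho g^{1/C}/n\big)^{C/(2C+1)},\ \sqrt{\rho H/n}\Big\}.$$
The last two terms in the bracket are then at most $K\rho/\epsilon$ each, and (5) follows.

For (6), use Lemma 1(i) instead, with $\epsilon=\min\{1/C,\sqrt{K\rho/(Cn)}\}$. ∎

## Appendix D. Proof of the Lower Bounds

All instances in this appendix have $\theta_k=0$ and fixed contexts.

**Lemma 4 (Testing).** Consider two instances $P_0,P_1$ whose click probabilities are all at most $1/(16H)$. Suppose they differ in one arm only, which has probability $(1-\epsilon)q$ under $P_0$ and $(1+\epsilon)q$ under $P_1$. Let $W\subset[H]$ have $m$ elements. Over $n$ sessions, let $Z$ count the displays of that arm. Let $Z'$ count the visits to states $(h,C)$, $h\in W$, at which another action is taken. Then
$$\mathbb E_0Z\le Q:=\min\Big\{\frac H{3\epsilon^2},\frac{nm}8\Big\}\quad\Longrightarrow\quad\mathbb E_1Z'\ge\frac{nm}8.$$

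*Proof.* Bounding the Kullback–Leibler divergence by the chi-square divergence, each display of the arm contributes at most $4\epsilon^2/(15H)$. The chain rule gives $\mathrm{KL}(P_0\|P_1)\le1/8$. By the inequalities of Markov and Pinsker,
$$P_1(Z\le nm/2)\ge1-\tfrac14-\tfrac14=\tfrac12.$$
Let $S$ be the number of sessions with a click, so that $\mathbb E_1S\le n/16$. Now take expectations in $Z'\ge(nm/2)\mathbf 1\{Z\le nm/2\}-mS$. ∎

### Proof of Theorem 2

If $g>0$, use arms $1$ and $2$. If $g=0$, use two arms with equal rewards and relabel them $1$ and $2$. Call their rewards $a\le b$. Let $\epsilon_0=\min\{1/2,1-a/b\}$ if $a<b$, and let $\epsilon_0=1/2$ otherwise.

For $0<\epsilon\le\epsilon_0$, put $\lambda=a/(32H)$ and define two instances by
$$p_1^\pm=(1\pm\epsilon)\lambda/a,\qquad p_2=\lambda/b.$$
All other arms have probability zero. At opportunity cost $D$, the advantage of arm 1 over arm 2 is
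$$\pm\epsilon\lambda-(p_1^\pm-p_2)D.\tag{14}$$
Put $\delta=\epsilon\lambda/2$. Let $m=\lceil H(a\epsilon/4)^{1/C}\rceil$ if $a<b$, and let $m=H$ otherwise. We make two claims.

- In the minus instance, arm 1 has gap at least $\delta$ at every state.
- In the plus instance, every other action has gap at least $\delta$ at the states $(h,C)$ with $h\le m$.

If $a=b$, then $D\le a/16$ and (14) equals $\pm\epsilon\lambda(1-D/a)$. Both claims follow.

If $a<b$, the first claim follows from $p_1^-\ge p_2$. For the second, $\Phi$ is $(1/H)$-Lipschitz, so (1) gives $D_h(c)\le D_{h-1}(c)+D_{h-1}(c-1)/H$. By induction, $D_h(c)\le\binom hcH^{-c}$. For $h\le m$ we get $D_{h-1}(C)\le a\epsilon/4$. Since $p_1^+\le2\lambda/a$, the advantage (14) is at least $\delta$. At these states arm 2 is at least as good as any action with probability zero, which proves the claim.

By Lemma 4 with $W=[m]$, the regrets $R_\pm$ of any learner satisfy
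$$R_-+R_+\ge\delta Q\ge\frac a{512}\min\Big\{\frac1\epsilon,\ \frac{\epsilon nm}H\Big\}.\tag{15}$$

Suppose $a<b$. The choice $\epsilon=\epsilon_0n^{-C/(2C+1)}$ gives $\Omega(n^{C/(2C+1)})$. If $H\le n$, the choice $\epsilon=\epsilon_0\sqrt{H/n}$ gives $\Omega(\sqrt{n/H})$, because $m\ge1$. If $H>n$, that term is less than one. If instead $a=b$, the choice $\epsilon=\epsilon_0/\sqrt n$ gives $\Omega(\sqrt n)$.

Finally, each user of the first episode is served without feedback from any other user. So (15) applies to each of them with $n=1$ and $\epsilon=\epsilon_0$. Its right side is then bounded below independently of $H$. Summing over these users gives $\Omega(N)$. The largest of these lower bounds is at least a third of their sum. ∎

### Proof of Theorem 3

The upper bound is Theorem 1 with $g=1/K$ and $\rho=1$. For $K<30$, the lower bound follows from Theorem 2. Assume $K\ge30$. Here $n=T$ and $D_h(1)=V_h(1)$, which we write as $V_h$. The symbol $\gtrsim$ hides absolute constants.

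**Construction.** Let $\kappa_0=10^{-5}$ and $0<\epsilon\le\kappa_0$. Put
$$M=\min\big\{H,\lfloor K/30\rfloor,\lfloor\sqrt{\kappa_0/\epsilon}\rfloor\big\},\quad J=\Big\lfloor\frac K{30M}\Big\rfloor,\quad w=\frac{3J}K,\quad l=\Big\lfloor\frac HM\Big\rfloor,\quad m=\lceil\epsilon MH\rceil.$$
Then $1/20\le Mw\le1/10$ and $m\le l$. Let $u_i=1-(M-i)w$ for $0\le i\le M$. Block $i\in[M]$ has a *base arm* with reward $u_i$, and $J$ *test arms* with rewards in $(u_{i-1}+w/3,\ u_{i-1}+2w/3]$. All other arms have probability zero.

We specify each arm by its line $v\mapsto p_k(e_k-v)$. Start with $v_1=0$ and $y_1=1/(32H)$, and define
$$\ell_{i,u}(v)=y_i\,\frac{u-v}{u-v_i}.$$
Base arm $i$ has the line $\ell_i=\ell_{i,u_i}$. Obtain $v_{i+1}$ from $v_i$ by applying the map $v\mapsto v+\ell_i(v)$ a total of $l$ times, and set $y_{i+1}=\ell_i(v_{i+1})$.

Let $\Phi^0$ and $V^0$ refer to the base arms alone. Consecutive base lines meet at the points $v_i$, and their slopes decrease in magnitude. Hence $\Phi^0=\ell_i$ on $[v_i,v_{i+1}]$ and $V^0_{(i-1)l}=v_i\le1/32$. On $[0,1/16]$ we have $y_1/2\le\Phi^0\le y_1$. In particular, $v_{i+1}-v_i\ge1/(128M)$.

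Let $u$ be the reward of a test arm of block $i$, and let $v\in[0,1/16]$. Compare $\ell_{i,u}$ with $\ell_i$ when $v\ge v_i$, and with $\ell_{i-1}=\ell_{i,u_{i-1}}$ when $v<v_i$. This gives
$$\Phi^0(v)-\ell_{i,u}(v)\ge\tfrac13y_iw|v-v_i|,\tag{16}$$
$$\Phi^0(v)-\ell_{i,u}(v)\le y_iw(v-v_i)\quad\text{for }v\in[v_i,v_{i+1}].\tag{17}$$

Each $\omega\in\{0,\dots,J\}^M$ defines an instance. Test arm $j$ of block $i$ has the line $(1+\epsilon)\ell_{i,u}$ if $\omega_i=j$, and $(1-\epsilon)\ell_{i,u}$ otherwise. All click probabilities are at most $1/(16H)$. Since $\Phi^0\le\Phi^\omega\le(1+\epsilon)\Phi^0$, induction gives
$$0\le V^\omega_h-V^0_h\le h\epsilon y_1\le\epsilon/32.$$

**Gaps.** Let $\delta=\epsilon y_1/4$. If $\omega_i=0$, every display of a test arm of block $i$ has gap at least $\delta$.

Now let $\omega_i=j\ne0$ and $h\in W_i=(i-1)l+[m]$. The opportunity cost $v=V^\omega_{h-1}$ lies in $[v_i,v_i+\epsilon M/16]$. Thus $v\le v_{i+1}$, and $|v-v_{i'}|\ge1/(256M)$ for all $i'\ne i$.

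By (17), arm $j$ of block $i$ has value at least $(1+\epsilon/2)\Phi^0(v)$. By (16) and $\epsilon M^2\le\kappa_0$, the test arms of other blocks have value at most $\Phi^0(v)$. So do all remaining actions. Every action other than arm $j$ of block $i$ therefore has gap at least $\delta$.

**Averaging.** Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[J]$. Charge a slot to block $i$ in either of the following cases:

- $\omega_i=0$ and a test arm of block $i$ is displayed;
- $\omega_i\ne0$, the slot lies in $W_i$, and arm $\omega_i$ of block $i$ is not displayed.

A charged slot has gap at least $\delta$. It is charged to at most two blocks, since the sets $W_i$ are disjoint.

Fix $i$ and the other coordinates of $\omega$, and let $Q$ be as in Lemma 4. Under $\omega_i=0$, either the test arms of block $i$ receive at least $JQ/2$ displays in expectation, or at least half of them receive at most $Q$ each. In the second case, Lemma 4 applies to each of those arms. The expected number of slots charged to block $i$ is therefore at least $\min\{JQ/4,\,nm/32\}$. Summing over blocks,
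$$\mathfrak R\gtrsim\min\Big\{\frac K\epsilon,\ \frac{n\epsilon Mm}H\Big\}.$$
The definition of $M$ gives
$$Mm/H\ge\max\{\epsilon M^2,M/H\}\gtrsim\min\{1,\ \epsilon K^2+K/H\}.$$

Let $R=\min\{\sqrt{Kn},\ \max(K^{4/3}n^{1/3},K\sqrt{n/H})\}$, which is at least $K$. Take $\epsilon=\kappa_0K/R$. Each of $K/\epsilon$, $n\epsilon$ and $n\epsilon(\epsilon K^2+K/H)$ is then $\gtrsim R$. Hence $\mathfrak R\gtrsim R$. ∎
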